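# Multiple Bipartite Complete Matching Vertex Blocker Problem: Tight Approximability, Integrality Gap and Degree Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G=(U\cup V,E)$ be a bipartite graph with a matching that covers $U$. Let $n=|U|$, and let $U$ be divided into $m$ classes. The Multiple Bipartite Complete Matching Vertex Blocker Problem (MBCMVBP) asks how to share $V$ among the classes so that the least surplus of a class is as large as possible. Laroche, Marchetti, Martin, Nagih and Róka proved it strongly NP-hard for $m\ge2$. We show that, for every fixed $m\ge 2$, it is NP-hard even to distinguish optimum $0$ from optimum at least $c\sqrt{n\ln n}$, where $c>0$ is an absolute constant. This is tight up to the constant: measured by the blocker size, which is the surplus plus one, the problem has a deterministic $O(\sqrt{n\log n})$-approximation for arbitrary $m$. A randomized algorithm replaces $n$ in this ratio by the size of the largest class. We also determine the order of the integrality gap of the natural formulation. Finally, we classify the decision problem by the number of classes, the target surplus and the maximum degree in $U$.

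*Keywords:* matching blocker problem, surplus, hardness of approximation, linear relaxation, randomized rounding

## 1. Introduction

A blocker problem measures the robustness of a system by the number of failures needed to make it infeasible. In staff management, the system is an assignment of qualified people to jobs, and the failures are absences.

Let $U$ be the jobs, let $V$ be the people, and let the edges of $G=(U\cup V,E)$ record qualifications. The *surplus* of $G$ is the largest number of arbitrary absences after which all jobs can still be filled. In the *Multiple Bipartite Complete Matching Vertex Blocker Problem* (MBCMVBP), the jobs are divided into shifts, or classes, $U_1,\dots,U_m$. Every person is given to one class before the absences are known, and the aim is to maximize the least surplus of a class.

Laroche et al. [9, Theorem 4] proved that the decision version is strongly NP-complete for $m=2$. Their reduction from the stable set problem separates two consecutive values of a surplus that grows with the instance. It leaves open whether nearly optimal solutions can be found, and whether a small surplus is easy to obtain.

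*Our contributions.* Assume that $G$ has a matching covering $U$. Write $n=|U|$ and $\nu=\max\{2,|U_1|,\dots,|U_m|\}$, and let $\sigma^*$ be the optimum. Since $\sigma^*$ may be zero, ratios refer to the surplus plus one.

- For every fixed $m\ge2$, it is NP-hard to distinguish $\sigma^*=0$ from $\sigma^*\ge c\sqrt{n\ln n}$ (Theorem 4).
- For arbitrary $m$, a deterministic algorithm has ratio $O(\sqrt{n\log n})$ and a randomized one has ratio $O(\sqrt{\nu\log\nu})$ (Corollary 2). Unless P = NP, the best polynomial-time ratio in terms of $n$ is therefore $\Theta(\sqrt{n\log n})$.
- The natural formulation of [9] has integrality gap $\Theta(\sqrt{n\log n})$. If its relaxation has value at least an integer $k\ge C\sqrt{n\ln n}$, for a large constant $C$, we find a solution of surplus $\Omega(k^2/(n+k))$. Relative to this relaxation, the order of that bound cannot be improved (Theorem 6 and Proposition 1).
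- Fix $m\ge2$ and a target surplus $q\ge1$. The decision problem is polynomial when the degrees in $U$ are at most $q+1$, and NP-complete when they are at most $q+2$ (Theorem 5).

*Related work.* The case $m=1$ is polynomial [10]. For $m\ge 2$, the paper [9] gives two integer programs and a Branch-and-Cut algorithm in addition to the hardness theorem. We know of no earlier approximation guarantee or stronger hardness result for the MBCMVBP.

Adjiashvili, Bindewald and Michaels [1] study the cheapest subset of $V$ that survives one failure, for a single class, and obtain logarithmic upper and lower bounds on its approximability. Their algorithm completes a matching with a cover by spare vertices, and our solutions have the same shape. Attaching a private neighbor to a job in order to encode a covering constraint is a device of both [1] and [9]. Bentert et al. [5] study sets that still span a matroid after $k$ failures.

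Rounding a fractional matching while approximately preserving the weights of disjoint sets of edges is studied in [3], where even cycles are the central case. Our reduction also rests on even cycles, with covering constraints that overlap. The promise problem from which it starts is in the spirit of [2].

Our algorithms adapt the sampling argument of Karger, Klein and Tarjan [8] and use pessimistic estimators [14]. The use of the Local Lemma to obtain a local guarantee has precedents for the domatic number [7] and for rounding sparse programs [11].

*Organization of the paper.* Section 2 fixes the notation and states the known results that we use. Section 3 proves the hardness results. Section 4 gives the algorithms and the integrality gap. Section 5 lists some open questions.

## 2. Basic notions and definitions

*Graphs and surplus.* The neighborhood of $S\subseteq U$ in $G$ is $N(S)$. A neighbor of $u$ is *private* if it is adjacent to $u$ only. For $w\in\mathbb R^V$ and $X\subseteq V$, we write $w(X)=\sum_{v\in X}w_v$. A matching is *complete* if it covers $U$. The surplus of $G$ is
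$$\sigma(G)=\min_{\emptyset\ne S\subseteq U}\big(|N(S)|-|S|\big).$$
It can be computed in polynomial time [10]. By Hall's theorem, a complete matching exists if and only if $\sigma(G)\ge0$. In that case, $\sigma(G)+1$ is the size of a smallest *blocker*, that is, a subset of $V$ whose deletion destroys all complete matchings.

*Rank.* For $B\subseteq V$, let $\rho(B)$ be the size of a maximum matching of $G[U\cup B]$. Then $\rho$ is the rank function of a matroid on $V$ [12].

*Known tools.* A 3CNF-5 formula has three literals on distinct variables in each clause, and each variable occurs in exactly five clauses.

**Theorem 1 (Feige [6]).** *There is a constant $\gamma\in(0,1)$ such that it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses.*

**Theorem 2 (Beck and Fiala [4]).** *Let $A$ be a 0/1 matrix with at most $h$ ones per column, and let $\xi$ be a rational vector. In polynomial time, one can replace each coordinate of $\xi$ by its floor or its ceiling so that each entry of $A\xi$ changes by at most $h$.*

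**Theorem 3 (Moser and Tardos [13]).** *Consider finitely many events determined by independent random variables. Suppose that each event has probability at most $\pi$ and shares variables with at most $\Gamma$ events, itself included, where $e\pi\Gamma\le1$. If the variables can be sampled and the events tested in polynomial time, then an outcome avoiding all the events can be found in expected polynomial time.*

## 3. Complexity of the MBCMVBP

Let $M=\{1,\dots,m\}$ and let $\mathcal U=\{U_1,\dots,U_m\}$ be a partition of $U$.

**Definition 1 (MBCMVBP).** The *value* of a partition $\mathcal V=\{V_1,\dots,V_m\}$ of $V$ is $\min_{i\in M}\sigma(G[U_i\cup V_i])$. The MBCMVBP asks for a partition of maximum value $\sigma^*$. Its decision version, *dec-MBCMVBP*, asks whether $\sigma^*\ge q$.

We have $\sigma^*\ge0$ exactly when $G$ has a complete matching, and any such matching yields a partition of nonnegative value. All statements about approximation concern such instances, with $n\ge2$. A partition of value $t\ge0$ has *ratio* $(\sigma^*+1)/(t+1)$.

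**Definition 2.** A *fractional $k$-solution* is a family of nonnegative vectors $x^i\in\mathbb R^V$, $i\in M$, such that
$$\sum_{i\in M}x^i_v\le1\qquad\forall v\in V,\tag{1}$$
$$x^i(N(S))\ge|S|+k\qquad\forall i\in M,\ \forall\, \emptyset\ne S\subseteq U_i.\tag{2}$$
The largest real $k$ for which one exists is denoted by $z^*$.

This is the linear relaxation of the natural formulation of [9], and it can be solved in polynomial time [9, Section 5.1.1]. We can always increase $x$ until (1) holds with equality. The 0/1 solutions then correspond to the partitions of value at least $k$, so $\sigma^*\le z^*$.

Both of our reductions represent a Boolean variable by a cycle of copies, as in [15]. A *ring* of length $\ell\ge2$ consists of vertices $a_1,\bar a_1,\dots,a_\ell,\bar a_\ell$ of $V$. The $a_j$ are the *copies* of the positive literal, and the $\bar a_j$ are the copies of the negative literal. The *1-pairs* are the sets $\{a_j,\bar a_j\}$ and the *2-pairs* are the sets $\{\bar a_j,a_{j+1}\}$, with indices modulo $\ell$.

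**Observation 1.** *Suppose that every $i$-pair of a ring meets $V_i$, for $i=1,2$. Then all copies of one literal lie in $V_1$, and all copies of the other lie in $V_2$.*

Indeed, the $i$-pairs partition the ring, so each of $V_1,V_2$ contains at least $\ell$ of its $2\ell$ vertices. Both counts are therefore exactly $\ell$, and every pair has one vertex in each set. Hence the two sets alternate around the ring.

### 3.1. Hardness of approximation

We need a version of satisfiability in which positive instances have many true literals per clause, while negative instances remain unsatisfiable even if many variables take both values.

**Lemma 1.** *There is a constant $\beta>0$ for which the following problem is NP-hard, even when $s$ exceeds any prescribed constant. The input consists of $s$ variables, an integer $g=\Theta(\log s)$, and a family $\mathcal F$ of at most $s^{3/2}$ sets of literals, each of size at least $g$. One must distinguish between:*

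*(Y) some assignment makes at least $g$ literals true in every $F\in\mathcal F$;*

*(N) every set of literals that meets all $F\in\mathcal F$ contains both literals of more than $\beta s$ variables.*

*Proof.* Take a formula from Theorem 1, with $s$ variables and $5s/3$ clauses. By taking disjoint copies, we may assume that $s$ is large. Put
$$b=\lfloor\tfrac12\log_2s\rfloor,\qquad t=\lceil\gamma b/2\rceil,\qquad g=\lceil t/5\rceil.$$
Split the clauses into blocks of size $b$, leaving fewer than $b$ clauses aside. For every choice of $t$ clauses in one block, put the union of their literals into $\mathcal F$. Then $|\mathcal F|\le \frac{5s}{3b}2^b\le s^{3/2}$.

A literal lies in at most five clauses. Hence each $F$ has at least $g$ literals, and a satisfying assignment makes at least $g$ of them true. So a satisfiable formula gives (Y).

Suppose instead that every assignment falsifies at least $5\gamma s/3$ clauses. Let $T$ meet all sets of $\mathcal F$, and let $d$ be the number of variables with both literals in $T$. In each block, at most $t-1<\gamma b/2$ clauses are disjoint from $T$. Thus at most $5\gamma s/6+b$ clauses are disjoint from $T$ in total.

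Choose an assignment that makes true every literal of $T$ whose negation is not in $T$. It falsifies at most $5\gamma s/6+b+5d$ clauses. Therefore $d\ge\gamma s/6-b/5>\gamma s/7$, and (N) holds with $\beta=\gamma/7$. □

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every fixed $m\ge2$, it is NP-hard to distinguish instances with $\sigma^*\ge c\sqrt{n\ln n}$ from instances with $\sigma^*=0$. This holds even when $|V|\le2n$.*

*Proof.* Take an instance of Lemma 1 with $s$ large, and put
$$\ell=\lfloor\beta s/(2g)\rfloor,\qquad k=g\ell.$$
We construct $(G,\mathcal U)$ as follows.

- For each variable, $V$ contains a ring of length $\ell$.
- For $i=1,2$, the set $V$ contains a *pool* $Z_i$ of $k$ further vertices. For each $i$-pair of each ring, $U_i$ contains a *link*, adjacent to that pair and to all of $Z_i$.
- For each $F\in\mathcal F$, the class $U_1$ contains a *test* $u_F$, adjacent to one private neighbor and to all copies of the literals of $F$.
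- For $i\ge3$, the class $U_i$ is a single vertex with $k+1$ private neighbors.

The construction takes polynomial time. We have $2k\le\beta s$, $k=\Theta(s)$ and
$$n=2s\ell+|\mathcal F|+m-2=\Theta(s^2/\log s),\qquad |V|=n+mk\le2n.$$
Thus $k\ge c\sqrt{n\ln n}$ for an absolute constant $c>0$, once $s$ is large in terms of $m$.

**Observation 2.** *Let $\theta\in[0,1]$. Give the literals nonnegative weights $\omega$ such that $\omega(\lambda)+\omega(\bar\lambda)=1$ for every literal $\lambda$, and $\omega(F)\ge\theta g$ for every $F\in\mathcal F$. Then there is a fractional $\theta k$-solution, which is integral if $\omega$ is.*

Indeed, set $x^1_v=\omega(\lambda)$ and $x^2_v=1-\omega(\lambda)$ for every copy $v$ of $\lambda$. Give each other vertex of $V$ entirely to the only class adjacent to it. Inequalities (2) are clear for $i\ge3$, so let $i\le2$ and $\emptyset\ne S\subseteq U_i$. The pairs of the links in $S$ and the private neighbors of the tests in $S$ are disjoint, and their total $x^i$-weight is $|S|$. If $S$ contains a link, then $Z_i$ adds $k$. Otherwise, the copies adjacent to any one test of $S$ add at least $\theta g\ell=\theta k$.

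An arbitrary truth assignment with $\theta=0$ now shows that $\sigma^*\ge0$. In case (Y), we can take $\theta=1$ and obtain $\sigma^*\ge k$. It remains to treat case (N).

**Claim 1.** *If (N) holds, then no partition has value at least $1$.*

*Proof.* Suppose that $\mathcal V$ has value at least $1$. Call a link of $U_i$ *starved* if its pair is disjoint from $V_i$. In $G[U_i\cup V_i]$, all neighbors of starved links lie in $Z_i$. By Hall's condition, each of $U_1,U_2$ has at most $k$ starved links. Observation 1 therefore applies to all but at most $2k$ rings.

Let $T$ be the set of literals that have a copy in $V_1$. At most $2k\le\beta s$ variables have both literals in $T$. Each test $u_F$ has at least two neighbors in $V_1$, and at least one of them is a copy of a literal of $F$. So $T$ meets all sets of $\mathcal F$, contrary to (N). This proves the claim and the theorem. □

**Corollary 1.** *Unless P = NP, for no fixed $m\ge2$ does the MBCMVBP have a polynomial-time algorithm of ratio $c\sqrt{n\ln n}$.*

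Indeed, such an algorithm would return a partition of positive value on the positive instances of Theorem 4.

### 3.2. Fixed surplus and bounded degree

**Theorem 5.** *Fix integers $m\ge1$, $q\ge0$ and $\Delta\ge1$, and consider the dec-MBCMVBP on graphs whose degrees in $U$ are at most $\Delta$. It is polynomial if $m=1$, $q=0$ or $\Delta\le q+1$. Otherwise it is NP-complete, even when the degrees in $V$ are at most $3$.*

*Proof.* The problem is in NP because the surplus can be computed in polynomial time. The cases $m=1$ and $q=0$ were settled above. If $\Delta\le q+1$, a partition of value at least $q$ must satisfy $N(U_i)\subseteq V_i$ for all $i$. It then suffices to check that the sets $N(U_i)$ are disjoint and that every $G[U_i\cup N(U_i)]$ has surplus at least $q$.

Let $m\ge2$, $q\ge1$ and $\Delta\ge q+2$. Given a 3SAT formula, create a ring for each variable, long enough to give every occurrence of a literal its own copy. Impose the following *requirements*: for $i=1,2$, the set $V_i$ meets every $i$-pair, and $V_1$ meets the triple of copies of every clause. By Observation 1, they can all be met if and only if the formula is satisfiable.

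We encode each requirement "$V_i$ meets $A$" by a gadget with its own set $P\subseteq V$ of new vertices.

- If $|A|=2$, take $|P|=q$ and add to $U_i$ one vertex with neighborhood $P\cup A$.
- If $A=\{v_1,v_2,v_3\}$, take $|P|=q+2$ and distinct $p_1,p_2,p_3\in P$. Add to $U_i$ three vertices with neighborhoods $(P\setminus\{p_j\})\cup\{v_j\}$, $j=1,2,3$.

Each class $U_i$ with $i\ge3$ is one vertex with $q+1$ private neighbors. The degrees are at most $q+2$ in $U$ and at most $3$ in $V$.

Let $W$ be the set of $U$-vertices of a gadget. It has $|W|+q-1$ neighbors in $P$, and each nonempty proper subset $S$ of $W$ has $|S|+q$ neighbors in $P$. A violated requirement thus forces the value below $q$.

Conversely, suppose that all requirements are met, and give each set $P$ and each private neighbor to its adjacent class. Let $i\le2$ and $\emptyset\ne S\subseteq U_i$. For every gadget, $S\cap W$ has at least $|S\cap W|$ neighbors in $P$. Fix one gadget that meets $S$. For this gadget, $S\cap W$ has at least $|S\cap W|+q$ neighbors in $P\cup(A\cap V_i)$. The sets counted are disjoint, so $|N(S)\cap V_i|\ge|S|+q$. □

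In particular, surplus $1$ is NP-complete to decide for two classes in graphs of maximum degree $3$.

## 4. Rounding the natural formulation

Throughout Sections 4.1 and 4.2, let $k=\lfloor z^*\rfloor\ge\sigma^*$. Both algorithms select disjoint *reserves* $R_1,\dots,R_m\subseteq V$, whose union we denote by $R$.

**Lemma 2.** *Suppose that $G-R$ has a complete matching, and that $|N(u)\cap R_i|\ge t$ for all $i\in M$ and $u\in U_i$. Then a partition of value at least $t$ can be found in polynomial time.*

*Proof.* Let $V_i$ contain $R_i$ and the vertices matched to $U_i$, and distribute the remaining vertices arbitrarily. A nonempty $S\subseteq U_i$ is adjacent to its $|S|$ partners and to at least $t$ vertices of $R_i$. □

### 4.1. A deterministic algorithm

**Theorem 6.** *Let $G$ have a complete matching, and fix a rational $\varepsilon\in(0,1)$. In deterministic polynomial time, one can find a partition whose value is nonnegative and at least*
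$$(1-\varepsilon)^2\frac{k^2}{n+k}-\frac1\varepsilon\ln\frac n\varepsilon.$$

*Proof.* We may assume $k\ge1$. Compute a rational fractional $k$-solution $x$ with equality in (1). Every nonempty $S\subseteq U$ satisfies
$$|N(S)|\ge\sum_{i\in M}x^i(N(S\cap U_i))\ge|S|+k,$$
so $\sigma(G)\ge k$. Put
$$p=\frac{(1-\varepsilon)k}{n+k},\qquad\mu=\frac n{n+\varepsilon k}.$$
These numbers satisfy
$$\frac p{1-\varepsilon}+(1-p)\mu=1.\tag{3}$$

We first describe a random process. It starts with empty sets $B,R_1,\dots,R_m$ and scans $V$ in a fixed order. It puts $v$ into $R_i$ with probability $px^i_v$, and into $B$ with probability $1-p$. Call $v$ *critical* if $\rho(B\cup\{v\})>\rho(B)$ just before it is scanned. Let $Q$ be the set of critical vertices placed in $R$ so far. Define
$$\Phi_0=(1-\varepsilon)^{-|Q|}\mu^{\rho(B)},\qquad
\Phi_u=\frac{(1-\varepsilon)^{|N(u)\cap R_i|}}{\prod_{v\in N(u)\text{ scanned}}(1-\varepsilon px^i_v)}\quad(u\in U_i).$$
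Each of these quantities starts at $1$, and each step preserves it in conditional expectation. For $\Phi_u$ this is immediate. The quantity $\Phi_0$ changes only at critical vertices, where (3) applies. The same therefore holds for
$$\Phi=(1-\varepsilon)\Phi_0+\frac\varepsilon n\sum_{u\in U}\Phi_u.$$

The algorithm chooses, at each step, an outcome of positive probability that minimizes $\Phi$. This takes polynomial time, and $\Phi\le1$ at the end. We check the hypotheses of Lemma 2.

First, $(1-\varepsilon)\Phi_0<1$ and $\mu^{\rho(B)}\ge\mu^n\ge e^{-\varepsilon k}\ge(1-\varepsilon)^k$. Hence $(1-\varepsilon)^{1+k-|Q|}<1$, which gives $|Q|\le k$. Since $\sigma(G)\ge k$, we get $\rho(V\setminus Q)=n$. Each vertex of $R\setminus Q$ was spanned by $B$ when it was scanned, so it is spanned by the final set $B$. Therefore $\rho(B)=n$, and $G-R$ has a complete matching.

Second, let $u\in U_i$ and $Y=|N(u)\cap R_i|$. From $\Phi_u\le n/\varepsilon$ and $x^i(N(u))\ge k$ we obtain
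$$(1-\varepsilon)^Y\le\frac n\varepsilon\, e^{-\varepsilon pk}.$$
As $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$, it follows that $Y\ge(1-\varepsilon)pk-\varepsilon^{-1}\ln(n/\varepsilon)$. This is the stated bound. □

### 4.2. A guarantee independent of the number of classes

To replace $n$ by $\nu$, we make the success of each class a local event. The first step is to limit the interaction between classes.

**Lemma 3.** *Let $k\ge1$ and $D=(\nu+1)(2\nu+k)$. In polynomial time, one can find a fractional $(k-1)$-solution $\hat x$ such that each $v\in V$ lies in the support of at most $D$ vectors $\hat x^i$, and each support has size at most $D\nu(\nu+k)$.*

*Proof.* Let $x$ be a rational fractional $k$-solution. For $\tilde u,u\in U_i$, put $d_{\tilde uu}=k+1$ if $u=\tilde u$, and $d_{\tilde uu}=1$ otherwise. By (2) and the max-flow min-cut theorem, for each $\tilde u\in U_i$ we can compute numbers $y^{\tilde u}_{uv}\ge0$ on the edges $uv$ with $u\in U_i$, such that
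$$\sum_v y^{\tilde u}_{uv}=d_{\tilde uu}\quad(u\in U_i),\qquad\sum_u y^{\tilde u}_{uv}\le x^i_v\quad(v\in V).$$

Give each $v$ its own copy of $[0,1)$, and place in it disjoint half-open intervals $I^i_v$ of lengths $x^i_v$. Separately for each $\tilde u\in U_i$, place in $I^i_v$ disjoint half-open intervals $J^{\tilde u}_{uv}$ of lengths $y^{\tilde u}_{uv}$. Cut at all endpoints, and keep the pieces that lie in at least one $J$-interval. There are polynomially many pieces.

Form a 0/1 matrix with a column for each piece. Row $v$ selects the pieces belonging to $v$. Row $(\tilde u,u)$ selects the pieces in $\bigcup_vJ^{\tilde u}_{uv}$. Each column has at most $\nu+1$ ones. Multiply the lengths by $D-\nu-1$ and round them to nonnegative integer weights by Theorem 2. Row $v$ then has weight at most $D$. The weight of row $(\tilde u,u)$ lies between $(D-\nu-1)d_{\tilde uu}-(\nu+1)$ and $Dd_{\tilde uu}$.

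Let $D\hat x^i_v$ be the total weight of the pieces in $I^i_v$. The bound on row $v$ gives (1) and the first support bound. Every piece in $I^i_v$ lies in a row $(\tilde u,u)$ with $\tilde u,u\in U_i$. Hence $D\hat x^i(V)\le D\nu(\nu+k)$, which gives the second support bound.

Finally, let $\tilde u\in S\subseteq U_i$. The rows $(\tilde u,u)$, $u\in S$, select disjoint sets of pieces, all in intervals $I^i_v$ with $v\in N(S)$. Therefore
$$D\hat x^i(N(S))\ge D(|S|+k)-(\nu+1)(2|S|+k)\ge D(|S|+k-1).\qquad\square$$

The second step is a fractional form of the argument with critical vertices.

**Lemma 4.** *Let $h\ge0$, and let $w\in[0,1]^V$ satisfy $w(N(S))\ge|S|+h$ for all nonempty $S\subseteq U_i$. Let $R$ contain each $v$ independently with probability $p_v\le p\le1/16$. Then, with probability at least $1-e^{8p\nu-h}$,*
$$w(N(S)\setminus R)\ge|S|\qquad\forall S\subseteq U_i.\tag{4}$$

*Proof.* For $B\subseteq V$, the function $f_B(S)=|S|-w(N(S)\cap B)$ is supermodular on the subsets of $U_i$. Let $\delta(B)\in[0,\nu]$ be its maximum. Its maximizers are closed under intersection, so there is a smallest one, $S(B)$.

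We first show that $B\subseteq B'$ implies $S(B')\subseteq S(B)$. Write $S=S(B)$ and $S'=S(B')$. Then
$$f_B(S\cap S')\ge f_B(S')+f_B(S)-f_B(S\cup S')\ge f_B(S').$$
Passing from $B$ to $B'$ lowers the value of $S'$ at least as much as that of $S\cap S'$. So $S\cap S'$ maximizes $f_{B'}$, and $S'\subseteq S$.

Scan $V$, and let $B$ be the set of scanned vertices outside $R$. Call $v$ critical if $v\in N(S(B))$ just before it is scanned. Let $a$ and $b$ be the total $w$-weights of the critical vertices placed in $R$ and in $B$, respectively.

The quantity $\delta(B)+|S(B)|$ lies in $[0,2\nu]$ and never increases. When a critical $v$ enters $B$, either $S(B)$ shrinks, or it stays the same and $\delta(B)$ drops by $w_v$. In both cases the quantity drops by at least $w_v$. Hence $b\le2\nu$.

Suppose that (4) fails. Then the final set $S=S(B)$ is nonempty and satisfies $w(N(S)\setminus R)<|S|$. So $w(N(S)\cap R)>h$. By the monotonicity above, every vertex of $N(S)$ was critical, and thus $a>h$.

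At a critical vertex, $e^{a-4pb}$ is multiplied by a factor of conditional mean $p_ve^{w_v}+(1-p_v)e^{-4pw_v}$. This expression is convex in $w_v$ and equals $1$ at $w_v=0$. At $w_v=1$, it is at most $ep+1-4p+8p^2\le1$. Therefore $\mathbb E[e^{a-4pb}]\le1$ at the end, and Markov's inequality gives $\Pr[a>h]\le e^{8p\nu-h}$. □

**Theorem 7.** *There is an absolute constant $C$ such that, if $k\ge C\sqrt{\nu\ln\nu}$, a randomized algorithm finds a partition of value at least $k^2/(32(\nu+k))$ in expected polynomial time.*

*Proof.* Let $K=\nu+k$ and $p=k/(16K)$, and take $\hat x$ from Lemma 3. Independently for each $v$, choose at most one reserve for it, taking $R_i$ with probability $p\hat x^i_v$. Let $A_i$ be the event that (4) fails for $w=\hat x^i$, or that some $u\in U_i$ has fewer than $pk/2$ neighbors in $R_i$. It can be tested by a maximum flow computation and a count.

For $u\in U_i$, the variable $|N(u)\cap R_i|$ is a sum of independent indicators with mean at least $pk$. Lemma 4 with $h=k-1$ and the Chernoff bound give
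$$\Pr[A_i]\le e^{1-k/2}+\nu e^{-pk/8}\le\pi:=2Ke^{-k^2/(128K)}.$$
The event $A_i$ depends only on the vertices in the support of $\hat x^i$. By Lemma 3, it shares variables with at most $\Gamma=D^2\nu K\le4K^6$ events. Since $K\ge3$,
$$e\pi\Gamma\le K^{10}e^{-k^2/(128K)}.$$
This is at most $1$ when $C$ is large. Indeed, if $k\le\nu$, then $k^2/K\ge\frac12C^2\ln\nu\ge\frac14C^2\ln K$. If $k>\nu$, then $k^2/K\ge K/4$ and $K\ge C$.

By Theorem 3, we can find an outcome in which no $A_i$ occurs. For every $S\subseteq U$, we then have
$$|N(S)\setminus R|\ge\sum_{i\in M}\hat x^i(N(S\cap U_i)\setminus R)\ge|S|.$$
Thus $G-R$ has a complete matching, and Lemma 2 applies with $t=pk/2$. □

**Corollary 2.** *On instances with a complete matching, and for arbitrary $m$, the MBCMVBP has a deterministic polynomial-time algorithm of ratio $O(\sqrt{n\log n})$. It also has a randomized algorithm of ratio $O(\sqrt{\nu\log\nu})$ that runs in expected polynomial time. Both ratios hold with $z^*$ in place of $\sigma^*$.*

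*Proof.* Since $\sigma^*+1\le z^*+1\le2(k+1)$, it suffices to bound $(k+1)/(t+1)$, where $t\ge0$ is the value found.

Let $L=\ln(2n)\le n$. Theorem 6 with $\varepsilon=1/2$ gives $t\ge k^2/(4(n+k))-2L$. If $k<32\sqrt{nL}$, then $t\ge0$ is enough. Otherwise $k^2/(n+k)\ge\min\{k^2/(2n),k/2\}\ge16L$. In that case $t\ge k^2/(8(n+k))$, so $k/t\le8(1+n/k)=O(\sqrt n)$.

For the second ratio, any partition of nonnegative value is enough when $k<C\sqrt{\nu\ln\nu}$. Otherwise, Theorem 7 gives $k/t\le32(1+\nu/k)=O(\sqrt\nu)$. □

The first ratio has optimal order unless P = NP, by Corollary 1. Since $\nu\le n$, Theorem 4 shows that the second has optimal order unless NP ⊆ BPP.

### 4.3. Integrality gap

We finally show that the relaxation itself accounts for the losses of our rounding, up to constant factors.

**Proposition 1.** *Let $m=2$.*

1. *There are instances with $n$ arbitrarily large, $\sigma^*=0$ and $z^*\ge\frac c2\sqrt{n\ln n}$.*
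2. *For all integers $k\ge1$ and $r\ge3$, there is an instance with $n=7kr$, $z^*\ge k$ and $\sigma^*\le14k^2/n$.*

*Proof.* 1. Apply Lemma 1 and the construction of Theorem 4 to many disjoint copies of a negative instance of Theorem 1. Then $\sigma^*=0$. Every $F\in\mathcal F$ has at least $g$ literals, so Observation 2 with $\omega\equiv1/2$ and $\theta=1/2$ gives the bound on $z^*$.

2. Take $r$ groups of $k$ *units* each. A unit has six vertices $v_1,\dots,v_6$ in $V$ and seven vertices in $U$, each adjacent to a pair:

- three links in $U_2$, with pairs $\{v_1,v_2\}$, $\{v_3,v_4\}$ and $\{v_5,v_6\}$;
- two links in $U_1$, with pairs $\{v_2,v_3\}$ and $\{v_4,v_5\}$;
- two tests in $U_1$, with pairs $\{v_1,v_3\}$ and $\{v_4,v_6\}$.

Add to $V$ disjoint pools $Z_1,Z_2,P_1,\dots,P_r$ of size $k$. Join all links of $U_i$ to $Z_i$, and all tests of group $j$ to $P_j$.

Set $x^1_v=x^2_v=1/2$ on the units, and give each pool to its adjacent class. Inequalities (2) hold for $U_2$, whose pairs are disjoint. Let $\emptyset\ne S\subseteq U_1$. Each half-unit, $\{v_1,v_2,v_3\}$ or $\{v_4,v_5,v_6\}$, is adjacent to one link and one test of $U_1$. It contributes $0$, $1$ or $3/2$ to $x^1(N(S))$, according as $S$ contains none, one or both of them.

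Compared with its number of vertices in $S$, a group thus falls short by at most $2k\cdot\frac12=k$. If group $j$ falls short, then $P_j\subseteq N(S)$ makes up the difference. If $S$ contains a link, $Z_1$ adds a further $k$. If it contains no link, then no group falls short and some $P_j$ adds $k$. Hence $z^*\ge k$.

Now take a partition of nonnegative value. Call a vertex of $U_i$ starved if its pair misses $V_i$. Suppose that some unit has no starved vertex. If $v_3\notin V_1$, then $v_1,v_2\in V_1$, which starves the link on $\{v_1,v_2\}$. So $v_3\in V_1$, and by symmetry $v_4\in V_1$. This starves the link on $\{v_3,v_4\}$, a contradiction. Every unit therefore has a starved vertex.

As in Claim 1, there are at most $2k$ starved links. Some group $j$ has at most $2k/r$ of them, and hence at least $k-2k/r>0$ starved tests. All neighbors of these tests in $V_1$ lie in $P_j$. The value is thus at most $2k/r=14k^2/n$. □

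Together with Corollary 2, the first part shows that the integrality gap $(z^*+1)/(\sigma^*+1)$ has worst-case order $\sqrt{n\log n}$.

## 5. Conclusion

Unless P = NP, the best polynomial-time ratio for the blocker size in the MBCMVBP is $\Theta(\sqrt{n\log n})$, both for every fixed $m\ge2$ and for unrestricted $m$. The same order marks the point at which a large optimum makes it possible to find a partition that tolerates even one absence.

Some questions remain open. When $\sigma^*$ lies well above this threshold and well below $n$, our algorithms guarantee a surplus of order $(\sigma^*)^2/n$. Proposition 1 shows that this is optimal relative to the natural relaxation, but it does not exclude a better algorithm based on a stronger one. It would also be interesting to find the leading constant of the threshold and to derandomize Theorem 7.

## References

[1] D. Adjiashvili, V. Bindewald and D. Michaels, *Robust assignments with vulnerable nodes*, arXiv:1703.06074, 2017.

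[2] P. Austrin, V. Guruswami and J. Håstad, *(2+ε)-Sat is NP-hard*, SIAM Journal on Computing, 46(5), 1554–1573, 2017.

[3] S. Balasubramanian, B. Kalyanasundaram and M. Velauthapillai, *Achieving fairness with hard constraints in scheduling, matching, and matroid intersection*, arXiv:2612.47190, 2026.

[4] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Applied Mathematics, 3(1), 1–8, 1981.

[5] M. Bentert, F. V. Fomin, P. A. Golovach and L. Morelle, *Fault-tolerant matroid bases*, arXiv:2506.22010, 2025.

[6] U. Feige, *A threshold of ln n for approximating set cover*, Journal of the ACM, 45(4), 634–652, 1998.

[7] U. Feige, M. M. Halldórsson, G. Kortsarz and A. Srinivasan, *Approximating the domatic number*, SIAM Journal on Computing, 32(1), 172–195, 2002.

[8] D. R. Karger, P. N. Klein and R. E. Tarjan, *A randomized linear-time algorithm to find minimum spanning trees*, Journal of the ACM, 42(2), 321–328, 1995.

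[9] P. Laroche, F. Marchetti, S. Martin, A. Nagih and Z. Róka, *Multiple Bipartite Complete Matching Vertex Blocker Problem: Complexity, polyhedral analysis and Branch-and-Cut*, Discrete Optimization, 35, 100551, 2020.

[10] P. Laroche, F. Marchetti, S. Martin and Z. Róka, *Bipartite Complete Matching Vertex Interdiction Problem: Application to Robust Nurse Assignment*, CoDIT 2014, 182–187, 2014.

[11] T. Leighton, C.-J. Lu, S. Rao and A. Srinivasan, *New algorithmic aspects of the Local Lemma with applications to routing and partitioning*, SIAM Journal on Computing, 31(2), 626–641, 2001.

[12] L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland, 1986.

[13] R. A. Moser and G. Tardos, *A constructive proof of the general Lovász Local Lemma*, Journal of the ACM, 57(2), Article 11, 2010.

[14] P. Raghavan, *Probabilistic construction of deterministic algorithms: approximating packing integer programs*, Journal of Computer and System Sciences, 37(2), 130–143, 1988.

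[15] C. A. Tovey, *A simplified NP-complete satisfiability problem*, Discrete Applied Mathematics, 8(1), 85–89, 1984.
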